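# Identity Conditions for Nearest-Neighbor and Gaussian Potential-Function Classifiers with Several Separating Hyperplanes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nearest-neighbor rule and a Gaussian potential-function classifier built from the same samples can have the same decision surface. Srihari, White and Snabb found a weighting condition that is necessary and sufficient for this when the nearest-neighbor surface is one hyperplane, and asserted that in general it suffices to check each hyperplane separately. Here that criterion is proved, at every bandwidth, for a class of surfaces that includes any two hyperplanes, any number of pairwise parallel or orthogonal hyperplanes, any family in which every three normals are linearly independent, and regular pencils of three or four hyperplanes. If samples may be repeated, the criterion fails for three lines forming an equilateral triangle. With repeated samples and unbounded dimension, deciding identity is coNP-hard even for three hyperplanes that satisfy the criterion. For arbitrary samples, reflection symmetry is necessary and sufficient at all but finitely many bandwidths.

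## 1. INTRODUCTION

The nearest-neighbor (n-n) rule [2] and the potential-function (pf) classifier [3] both label a pattern according to its distances from stored samples. Their decision surfaces were compared heuristically in [4] and analytically by Srihari, White and Snabb [1], whose main result, Theorem 2, characterizes identity for the Gaussian potential when the n-n surface is a single hyperplane. For several hyperplanes, [1] states necessity of the same condition without proof, and bases an algorithm on a one-sentence argument for sufficiency. I know of no later proof or disproof. The closest related results concern zeros that persist for all bandwidths [5], or the number of regions in which an exponential sum is negative when its signs are separated by one or two parallel hyperplanes [6].

Theorem 1 below extends the characterization, at every bandwidth, to a class of surfaces with arbitrarily many hyperplanes. The class contains all surfaces with at most two hyperplanes and all those pictured in [1, Fig. 3]. Theorem 2 treats arbitrary surfaces outside a finite set of bandwidths. Theorems 3 and 4, which use repeated samples, show that some restriction is unavoidable: with three hyperplanes the condition of [1] can be insufficient, and no polynomial-time test can replace it unless P = NP.

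## 2. PRELIMINARIES

Each of the classes $C_1,C_2$ is represented by a finite nonempty list of samples in $R^d$. The lists may differ in length and may contain repetitions, but they have no point in common. The distinct sample points are called *sites* and form a set $S=S_1\cup S_2$. Let $\mu(a)$ be the multiplicity of $a$, taken positive on $S_1$ and negative on $S_2$. For a bandwidth parameter $h>0$ put

$$K(x,a)=e^{-h\|x-a\|^2},\qquad F(x)=\sum_{a\in S}\mu(a)K(x,a).$$

We call $F$ the *potential* of $\mu$. With $\kappa=2h$, it has the same sign as the exponential sum

$$E(x)=e^{h\|x\|^2}F(x)=\sum_a c_ae^{\kappa\langle x,a\rangle},\qquad c_a=\mu(a)e^{-h\|a\|^2}.\tag{1}$$

The pf surface is $Z=\{F=0\}$. The n-n surface is $N=\{\delta=0\}$, where $\delta(x)=\operatorname{dist}(x,S_2)-\operatorname{dist}(x,S_1)$. *Identity* means $Z=N$.

The set $N$ is the union of the Voronoi facets that separate unlike sites. Indeed, every ball about a point of $N$ meets the interiors of cells of both classes, and a generic path between them within the ball crosses such a facet. The hyperplanes spanned by these facets are the *walls*, and $N$ is *flat* if it is the union of its walls. In the flat case $\delta$ changes sign across each wall. Hence the product $\Delta$ of affine functions defining the walls can be normalized so that

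$$\operatorname{sgn}\delta=\operatorname{sgn}\Delta,\qquad \mu(a)\Delta(a)>0\quad(a\in S).\tag{2}$$

A hyperplane $H$ is *balanced* if every line $L$ normal to it satisfies

$$\sum_{a\in S\cap L}\mu(a)e^{-h\operatorname{dist}(a,H)^2}=0.\tag{3}$$

This is the weighting condition of [1]. As shown there, it is equivalent to $F=0$ on $H$. The reason is that $K(x,a)=K(x,y)K(y,a)$ when $x\in H$ and $y$ is the projection of $a$ on $H$, and Gaussians with distinct centers are linearly independent. The criterion to be studied is

> **(W)** $N$ is flat and every wall is balanced.

Two classical facts will be used. The first is Descartes' rule [7, Part V]: a nonzero real exponential sum in one variable has no more real zeros, counted with multiplicity, than there are sign changes among its coefficients ordered by exponent.

The second is positivity of the heat kernel of a reflection chamber (see [8]). If $x$ and $a$ lie in the same open chamber $C$ of a finite reflection group $\Gamma$, then

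$$\sum_{g\in\Gamma}\det(g)K(x,ga)>0.\tag{4}$$

To see this, put $h=1/(4t)$ and multiply by $(4\pi t)^{-d/2}$. The result solves the heat equation in $C$ and vanishes on $\partial C$ and at infinity. As $t\to0$, its negative part tends uniformly to zero and its value at $a$ is positive. The strong maximum principle gives (4).

## 3. IDENTITY CONDITIONS

We first show that (W) is always necessary, and then that it restricts the angles between walls.

**LEMMA 1.** *Identity implies* (W).

*Proof.* If $Z=N$, the analytic function $F$ vanishes on a relatively open part of each wall, hence on the whole wall. Each wall is therefore balanced and contained in $Z=N$. ∎

Two walls are *oblique* if they are neither parallel nor orthogonal. An *oblique triple* consists of two oblique walls and a third wall whose normal lies in the span of their normals.

**LEMMA 2.** *Under* (W), *every oblique pair of walls belongs to an oblique triple.*

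*Proof.* Let the normals of oblique walls $H_1,H_2$ span the plane $V$, and suppose that no other wall has its normal in $V$. Choose $v\in V^\perp$ that is orthogonal neither to the normal of any other wall nor to any difference of sites lying outside $V$. (If $d=2$, take $v=0$.) The sites maximizing $\langle v,\cdot\rangle$ form a set $S'$ contained in one translate $\Pi$ of $V$.

Fix $x\in\Pi$. For large $t$, the sites nearest to $x+tv$ are exactly the points of $S'$ nearest to $x$. Also, the factors of $\Delta(x+tv)$ belonging to the other walls eventually have nonzero signs that do not depend on $x$. By (2), the n-n surface of $S'$ in $\Pi$ is $(H_1\cup H_2)\cap\Pi$, and its four sectors alternate in class.

Choose Cartesian coordinates $(X,Y)$ in $\Pi$ so that the two lines are $Y=0$ and $Y=\lambda X$, with $\lambda>0$. The sites of one class lie in the acute sectors $0<Y/X<\lambda$. Since $H_1$ is balanced, each vertical line that meets $S'$ contains sites of both classes. Thus the minimum of $|X|$ over $S'$ is attained at a site $a=(X_0,Y_0)$ in an acute sector.

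The point $z=(Y_0/\lambda,Y_0)$ lies on $H_2$, and its abscissa is strictly between $0$ and $X_0$. Every site in $S'$ has $|X|\ge|X_0|$, so $a$ is the unique site of $S'$ nearest to $z$. This is impossible at a point of the n-n surface. ∎

Condition (W) gives $N\subset Z$, so the remaining task is to exclude further zeros of $F$. Consider a finite family of hyperplanes with defining product $\Delta$. Call it *definite* if the following holds for every nonzero, finitely supported real function $\nu$ with $\nu\Delta>0$ on its support: if the potential of $\nu$ vanishes on the hyperplanes, then it has the sign of $\Delta$ everywhere. The empty family is definite. A *regular pencil* of $m$ hyperplanes consists of $m$ hyperplanes through a common flat of codimension two, with consecutive angles $\pi/m$.

**LEMMA 3.** *The following families are definite:*

(i) *any finite set of points on a line;*

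(ii) *a regular pencil of three or four lines in a plane;*

(iii) *the family of all $H_1\times V_2$ and $V_1\times H_2$ in an orthogonal sum $V_1\oplus V_2$, where $H_i$ runs through a definite family in $V_i$.*

*Proof.* Let $F$, $E$ and $c_a$ be formed from $\nu$ as in (1).

(i) If there are $k$ points, the coefficients of $E$ have at most $k$ sign changes and $E$ has at least $k$ zeros. By Descartes' rule these zeros are simple, there are no others, and there are exactly $k$ sign changes. The last site therefore lies in the last interval, so $E$ and $\Delta$ agree in sign near $+\infty$, and hence everywhere.

(ii) Place the origin at the center of the pencil of $m$ lines, and let $\Gamma$ be its dihedral group. Then

$$\sum_{g\in\Gamma}\det(g)\,E\Big(\frac{x+gx}{2}\Big)=\sum_a c_ae^{h\langle x,a\rangle}\sum_{g\in\Gamma}\det(g)e^{h\langle gx,a\rangle}.\tag{5}$$

By (4) and antisymmetry, the inner sum on the right has the sign of $\Delta(x)\Delta(a)$. The right side of (5) therefore has the sign of $\Delta(x)$.

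If $g$ is a reflection, or if $m=4$ and $g=-I$, the point $(x+gx)/2$ lies on the pencil and contributes zero. The left side of (5) thus reduces to

$$E(x)+E(\gamma R_+x)+E(\gamma R_-x),$$

where $\gamma=\cos(\pi/m)$ and $R_\pm$ are the rotations through $\pm\pi/m$. Since $E$ is analytic and vanishes on each line, $Q=E/\Delta$ extends analytically to the plane. Using $\Delta(\gamma R_\pm x)=-\gamma^m\Delta(x)$, we obtain

$$Q(x)\ge\gamma^m\{Q(\gamma R_+x)+Q(\gamma R_-x)\},\tag{6}$$

with strict inequality off the lines. The minimum $q$ of $Q$ on any closed disk about the origin satisfies $q\ge2\gamma^mq$. As $2\gamma^m$ is $1/4$ or $1/2$, it follows that $q\ge0$. Now (6) gives $Q>0$ off the lines.

(iii) Write $\Delta=\Delta_1\Delta_2$ and

$$F(x_1,x_2)=\sum_{a_1}F_{a_1}(x_2)K(x_1,a_1),$$

where $F_{a_1}$ is the potential of the nonzero slice $\nu(a_1,\cdot)$. By linear independence of the Gaussians, each $F_{a_1}$ vanishes on the second family. That family is definite, so $F_{a_1}(x_2)$ has the sign of $\Delta_1(a_1)\Delta_2(x_2)$.

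Fix $x_2$ with $\Delta_2(x_2)\ne0$. The weights $a_1\mapsto\Delta_2(x_2)F_{a_1}(x_2)$ have the sign of $\Delta_1$, and their potential vanishes on the first family. Hence $\Delta_2(x_2)F(x_1,x_2)$ has the sign of $\Delta_1(x_1)$. ∎

Join two walls if they are not orthogonal, and call the connected components of the resulting graph *blocks*.

**THEOREM 1.** *Let $h>0$ be arbitrary. Suppose that every block containing an oblique triple is a regular pencil of three or four walls. Then the n-n and pf surfaces are identical iff* (W) *holds, and in that case the two classifiers make the same decisions. The hypothesis holds, in particular, in each of the following cases:*

(i) *there are at most two walls;*

(ii) *any two walls are parallel or orthogonal;*

(iii) *every three walls have linearly independent normals.*

*In cases* (i) *and* (iii), *identity forces the walls to be pairwise parallel or orthogonal.*

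*Proof.* Necessity is Lemma 1. Assume (W). The third wall of an oblique triple cannot be orthogonal to both of the others, so the triple lies in one block. By Lemma 2, a block without an oblique triple has no oblique pair, and therefore consists of parallel walls.

The normals of different blocks span mutually orthogonal subspaces. Thus $R^d$ is an orthogonal sum of lines carrying finite sets of points, planes carrying regular pencils of three or four lines, and a subspace carrying no walls. By Lemma 3 the walls form a definite family. By (2), $F$, $\Delta$ and $\delta$ have the same sign everywhere.

In cases (i)–(iii) there is no oblique triple, and the last assertion follows from Lemmas 1 and 2. ∎

Theorem 2 of [1] is the case of one wall. Theorem 1 requires no symmetry of the samples, even when the walls form a pencil.

For arbitrary walls there is a simple answer once finitely many bandwidths are excluded. Call the samples *symmetric* if reflection in every wall carries $\mu$ to $-\mu$. Sufficiency of symmetry is essentially [1, Theorem 1]. That a hyperplane of zeros common to all bandwidths forces symmetry is also known; see [5, Theorems 1 and 2]. The next statement adds that a single nonexceptional bandwidth already forces it.

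**THEOREM 2.** *Symmetric samples give identity for every $h$. Samples that are not symmetric give identity for fewer than $|S|$ values of $h$, none of which is algebraic if the sites have algebraic coordinates.*

*Proof.* Suppose the samples are symmetric, and put the origin at the centroid of $S$. The group $\Gamma$ generated by the wall reflections permutes $S$ and fixes $(\operatorname{span}S)^\perp$ pointwise, so it is finite. Since $\mu(ga)=\det(g)\mu(a)$, every mirror of $\Gamma$ lies in $N\cap Z$. The walls are mirrors, so $N$ is the union of the mirrors. The sites in an open chamber $C$ therefore belong to one class. By (4),

$$F(x)=\sum_{a\in S\cap C}\mu(a)\sum_{g\in\Gamma}\det(g)K(x,ga)\ne0\qquad(x\in C).$$

If the samples are not symmetric, then $\mu$ fails to be odd on some line normal to some wall. After equal distances are collected, the left side of (3) for this line is a nonzero exponential sum in $h$ with at most $|S|$ terms. It has fewer than $|S|$ zeros, and by Lemma 1 it vanishes whenever identity holds.

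A wall bisects a pair of sites, so the squared distances in (3) are algebraic if the sites are. The Lindemann–Weierstrass theorem [9] states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. It excludes algebraic zeros $h>0$. ∎

We now show that (W) does not suffice for three walls. Let $u_1,u_2,u_3$ be unit vectors in $R^2$ with sum zero, and put

$$\ell_j(x)=\langle u_j,x\rangle-1,\qquad H_j=\{\ell_j=0\},\qquad\Delta=-\ell_1\ell_2\ell_3.$$

The three lines bound an equilateral triangle, and $\ell_1+\ell_2+\ell_3=-3$. For positive integers $M$ and $M'$, to be chosen below, let

$$\Lambda=M^{-1}(\mathbb Zu_1+\mathbb Zu_2),\qquad h=2(MM')^2\log2.\tag{7}$$

Then $e^{h\|a\|^2}$ and $e^{\kappa s}$ are rational for $a\in\Lambda$ and $s\in M^{-1}\mathbb Z$. Let $T$ be the set of points of $\Lambda$ at which no $\ell_j$ is an integer multiple of 3. It is invariant under the translations $\pm6u_j$. It is also invariant under reflection in each $H_j$; for example, reflection in $H_1$ sends $(\ell_1,\ell_2,\ell_3)$ to $(-\ell_1,-3-\ell_3,-3-\ell_2)$.

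Call a finite sum $\sum c_ae^{\kappa\langle x,a\rangle}$ with rational coefficients *admissible* if it vanishes on the three lines, its support $\{a:c_a\ne0\}$ lies in $T$, and $c_a\Delta(a)>0$ on its support. A positive rational combination of admissible sums is admissible, and its support is the union of their supports.

A *box* with base $b\in\Lambda$ and positive steps $s_j\in M^{-1}\mathbb Z$ is the function

$$e^{\kappa\langle x,b\rangle}\prod_{j=1}^3\big(1-e^{\kappa s_j\ell_j(x)}\big).$$

Boxes are weighted versions of the switching components of discrete tomography [10]. A box has the sign of $\Delta$ everywhere. Its expansion has, for each $J\subset\{1,2,3\}$, a term at the *vertex* $b+\sum_{j\in J}s_ju_j$, with a rational coefficient of sign $(-1)^{|J|}$. The vertex is *correct* if $\Delta$ has that sign there.

**LEMMA 4.** *For suitable $M$ and $M'$ there is an admissible sum $E_*$ that takes both signs in the sector $U=\{\ell_1>0,\ \ell_2>0\}$. It is a rational linear combination of boxes with vertices in $T$.*

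*Proof.* For $1=t_0>t_1>\dots>t_5>0$ define

$$\Phi(\xi,\eta)=\sum_{k=0}^4(-1)^k(e^{-\xi t_{k+1}}-e^{-\xi t_k})(e^{-\eta t_{k+1}}-e^{-\eta t_k})=\sum_{p,q}\phi_{pq}e^{-\xi p-\eta q}.$$

For $t_k=2^{-k}$, the five terms of $\Phi(4,4)$ are, each to within $10^{-5}$,

$$0.01369,\quad-0.05408,\quad0.05695,\quad-0.02968,\quad0.01075.$$

Thus $\Phi(4,4)<-0.002$. (This is the kind of oscillation found in Hardy's series $\sum(-1)^kx^{2^k}$ [11].) Decrease $t_1,t_3,t_5$ slightly, to rational values, so that $\Phi(4,4)$ remains negative. Then $t_k/t_{k+1}$ exceeds 2 for even $k$ and lies in $(1,2)$ for odd $k$. Let $M$ be a common denominator of the $t_k$.

The nonzero coefficients $\phi_{pq}$ are $+1$ at $(t_0,t_0)$ and $(t_5,t_5)$, and $(-1)^{k+1}$ at $(t_k,t_{k+1})$ and $(t_{k+1},t_k)$. Each has the sign of $(2p-q)(2q-p)$. Let $\Phi^*$ be the sum with coefficients $|\phi_{pq}|$. Writing $(\xi,\eta,\zeta)=\kappa(\ell_1(x),\ell_2(x),\ell_3(x))$, set

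$$E_*(x)=e^{-2\kappa\langle x,u_3\rangle}\Big[\Phi(\xi,\eta)(1-e^{7\zeta})+\Phi^*(\xi,\eta)\,e^{\zeta}(1-e^{6\xi})(1-e^{6\eta})(1-e^{6\zeta})\Big].\tag{8}$$

This vanishes on the three lines.

For $p,q\in\{t_k,t_{k+1}\}$ put $a=-2u_3-pu_1-qu_2$ and $o=a+u_3$. At $a$ the three functions $\ell_j$ take the values

$$q/2-p,\qquad p/2-q,\qquad(p+q)/2-3.$$

Hence $a\in T$, and $\Delta(a)$ has the sign of $(2p-q)(2q-p)$. At $o$ all three values lie in $(-3,0)$, so $o\in T$ and $\Delta(o)>0$. The first product in (8) is a combination of boxes with steps $t_k-t_{k+1},\,t_k-t_{k+1},\,7$, whose vertices have the form $a$ or $o+6u_3$. The second is a positive combination of boxes with bases $o$ and steps $6,6,6$. All these vertices lie in $T$.

Consider the terms of (8) arising from one pair with $\phi_{pq}\ne0$. The term at $a$ has the sign of $\Delta(a)$. In the box based at $o$, the six vertices $o\pm6u_j$ are correct. The other two coincide at $o$ and give a positive multiple of $1-e^{-18\kappa}$. The only remaining term is the one containing $-\phi_{pq}e^{7\zeta}$. It combines with the box term at $o+6u_3$, which contains $-|\phi_{pq}|e^{7\zeta}$. The resulting coefficient is nonpositive, and $\Delta(o+6u_3)<0$. Thus $E_*$ is admissible.

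Points with $\xi=\eta=\tau>0$ lie in $U$ and have $\zeta=-3\kappa-2\tau$. For $\tau=4$, the bracket in (8) tends to $\Phi(4,4)<0$ as $M'\to\infty$. Fix $M'$ so that it is negative. As $\tau\to\infty$, the second product is asymptotic to $\Phi^*e^{10\tau-3\kappa}$, while the first is at most $\Phi^*$ in absolute value. The bracket is then positive. ∎

It remains to add sites so that the n-n surface is exactly the three lines. Put

$$\rho(x)=\max_j\langle u_j,x\rangle-\min_j\langle u_j,x\rangle,\qquad T_R=\{a\in T:\rho(a)\le R\}.$$

The region $\rho\le R$ is a regular hexagon, so $T_R$ is finite.

**LEMMA 5.** *For all large $R$:*

(i) *some positive rational combination $E_R$ of boxes with vertices in $T_R$ is admissible and has support exactly $T_R$;*

(ii) *the sites $T_R$, labeled by the sign of $\Delta$, have n-n surface $H_1\cup H_2\cup H_3$.*

*Proof.* (i) Say that $a$ is *covered* if it lies in the support of an admissible positive rational combination of boxes with vertices in $T_R$. It is enough to cover every point of $T_R$.

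Given $a\in T$, choose a point of $a+6\mathbb Zu_1$ at which $\Delta$ has the opposite sign. Name the two points $a_+,a_-$ according to the sign of $\Delta$, and write $a_--a_+=su_1$. For large $t\in6\mathbb Z$, take the box with base $a_+$ and steps $t+s,t,t$. Its positive vertices are $a_+$ and three points $-tu_j+O(1)$. Its negative vertices are $a_-$ and three points $tu_j+O(1)$. All are correct and lie in $T$. Hence, for all large $R\ge100$, every point of $T$ with $\rho<100$ is covered.

The other points of $T_R$ are treated by induction on the Euclidean norm. Let $\rho=\rho(a)\ge100$, and number the directions so that $y_j=\langle u_j,a\rangle$ satisfy $y_2\ge y_1\ge y_3$. Since the $y_j$ sum to zero,

$$y_2\ge\rho/3,\qquad y_3\le-\rho/3.\tag{9}$$

Let $a'\in a+6\mathbb Zu_1$ lie on the other side of $H_1$, with $|\ell_1(a')|<6$. It has the same value of $y_2-y_3$ and has $|y_1|<7$. Its coordinates therefore have the same order, $\rho(a')=\rho$, and (9) holds for $a'$. Moreover, $\|a'\|^2<\|a\|^2+49$.

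At both $a$ and $a'$ we have $\ell_2>0>\ell_3$, so $\Delta$ has the sign of $\ell_1$. Let $b$ be the one with $\ell_1<0$. The box with base $b-6u_2$ and steps $\|a-a'\|,6,6$ has $a$ and $a'$ as correct vertices. Its other six vertices arise from these two by adding $-6u_2$, $6u_3$, or both.

Up to a common shift of the three coordinates, these additions lower $y_2$ by 9, raise $y_3$ by 9, or do both. They do not increase $\rho$, so the six vertices lie in $T_R$. By (9) they reduce the squared norm by at least $4\rho-36>49$, so the six vertices are already covered. Add large multiples of their covering sums to the box. The result is admissible and covers $a$.

(ii) Suppose that $H_j$ strictly separates a point $x$ from a site $a$. The normal to $H_j$ through $a$ meets the hexagon in a segment. Since $R\ge100$, this segment contains all points of the normal with $|\ell_j|\le6$. If $|\ell_j(a)|\le6$, reflect $a$ in $H_j$; otherwise move it a distance 6 toward $H_j$. In either case we obtain a site closer to $x$.

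Thus, for $x$ off the lines, every nearest site lies on the same side of each line as $x$. So $\delta$ has the sign of $\Delta$ off the lines, and by continuity it vanishes on them. ∎

**THEOREM 3.** *For every $h>0$ there are samples in $R^2$, with repetitions and with equally many in each class, whose n-n surface consists of the three side lines of an equilateral triangle and which satisfy* (W), *but for which identity fails. Another choice of multiplicities on the same labeled sites gives identity.*

*Proof.* Dilating the plane by $\lambda$ and replacing $h$ by $h/\lambda^2$ preserves the problem, so we may use the $h$ of Lemma 4. Choose $x^*,x^{**}\in U$ with $E_*(x^*)<0<E_*(x^{**})$. For an exponential sum $E$, let $\chi(E)=\sum c_ae^{h\|a\|^2}$. By (1) this is the difference of the class sizes.

To adjust $\chi$, fix $a_0\in T$ and let $(\alpha,\beta)$ be $(2,1)$ or $(1,2)$. The box with base $a_0-6n\alpha u_1$ and steps $36n,18n,18n$ has vertices $a_0+6nw$, where

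$$w=-\alpha u_1,\quad-(3+\alpha)u_1,\quad\beta u_1-3u_2,\quad\beta u_1-3u_3$$

for the positive terms, and

$$w=\beta u_1,\quad(3+\beta)u_1,\quad3u_2-\alpha u_1,\quad3u_3-\alpha u_1$$

for the negative terms. For large integers $n$ all vertices are correct. The unique longest $w$ is $-5u_1$ in the first case and $5u_1$ in the second. We obtain admissible boxes $B_\pm$ with

$$\chi(B_\pm)=\pm e^{900hn^2+O(n)},\qquad0<B_\pm(x^*)\le e^{O(n)}.$$

Fix $n$ so large that

$$\big(|\chi(E_*)|+1\big)\frac{B_\pm(x^*)}{|\chi(B_\pm)|}<\tfrac12|E_*(x^*)|.$$

Next take $R$ so large that Lemma 5 applies and $T_R$ contains the vertices of $B_\pm$ and of the boxes in $E_*$. Choose a rational $\varepsilon>0$ with $\varepsilon|\chi(E_R)|<1$ and $\varepsilon E_R(x^*)<\frac12|E_*(x^*)|$. For one choice of $B\in\{B_+,B_-\}$ and a rational $\theta\ge0$, the sum

$$E=E_*+\varepsilon E_R+\theta B\tag{10}$$

has $\chi(E)=0$. The preceding bounds give $E(x^*)<0$. Boxes are positive on $U$, so $E(x^{**})>0$. Hence $E$ has a zero in the convex set $U$, which meets none of the three lines.

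The sum $E$ is admissible with support $T_R$. After multiplication by a common denominator, the numbers $c_ae^{h\|a\|^2}$ are signed multiplicities of samples with equal class sizes. By Lemma 5(ii) these samples satisfy (W), but $Z\ne N$. The multiplicities obtained from $E_R$ give identity, because $E_R$ has the sign of $\Delta$. ∎

By Theorem 1, three is the least number of walls for which (W) can be insufficient.

## 4. DETERMINING IDENTITY

For the surfaces of Theorem 1, checking (W) decides identity. By Theorem 3 it does not do so for all sample lists, and the assertion that ends Section 4 of [1] is false when samples may repeat. Outside the exceptional bandwidths of Theorem 2, the following procedure applies to all samples and does not require the Voronoi diagram.

**ALGORITHM I** (Reflection test).

I1. Form the perpendicular bisector of each pair of unlike sites.

I2. Retain the bisectors whose reflections carry $\mu$ to $-\mu$.

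I3. Accept iff every pair of unlike sites is separated by a retained bisector.

The algorithm accepts exactly the symmetric samples. No site lies on a retained bisector. If the samples are symmetric, all walls are retained, and a segment joining unlike sites crosses a wall. Conversely, suppose the algorithm accepts, and let $x$ lie on no retained bisector. A site separated from $x$ by a retained bisector is farther from $x$ than its mirror image, so the sites nearest to $x$ are all of one class. Thus $N$ is covered by the retained bisectors, and every wall is one of them.

The algorithm uses $O(d|S|^4)$ arithmetic operations and comparisons. By Theorem 2 it decides identity for all but at most $|S|-1$ values of $h$, and always when both $h$ and the sites are algebraic. At a transcendental bandwidth the problem can be much harder.

**THEOREM 4.** *Let $h=\log2$. Given two lists of integer vectors, with repetitions allowed and with the dimension part of the input, deciding identity is coNP-hard. This remains true for inputs that have exactly three walls and satisfy* (W).

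*Proof.* The sum (10) is a rational combination of boxes with vertices in $T_R$. Replace the coefficients of this combination by their absolute values, and add a large integer multiple of $E_R$. The new sum is admissible with support $T_R$, has the sign of $\Delta$, and dominates (10) in absolute value. Multiply both sums by a common denominator of their multiplicities. Let $\mu_-$ be the multiplicities of (10), and $\mu_+$ those of the new sum.

Embed the plane in $R^3$ by $u_j=(e_j-e_{j+1})/\sqrt2$, with indices modulo 3, and dilate by $\sqrt2MM'$. By (7), the sites become a fixed set $S_0\subset\mathbb Z^3$ and the bandwidth becomes $\log2$. The n-n surface $N_0$ consists of three planes. The potentials $F_\pm$ of $\mu_\pm$ vanish on $N_0$, the potential $F_+$ vanishes nowhere else, and

$$\Theta=\sup_{x\notin N_0}\frac{-F_-(x)}{F_+(x)}\in(0,1].$$

The quotient is a rational function of $4^{x_1},4^{x_2},4^{x_3}$ with rational coefficients. By quantifier elimination over the reals [12], $\Theta$ is a fixed algebraic number.

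We reduce from the NP-complete clique problem [13]. Let a graph with $n$ vertices, at least one edge, and clique number $\omega$ be given, together with an integer $r$, $2\le r\le n$. Put

$$P_+(z)=\Big(\sum_iz_i\Big)^2,\qquad P_-(z)=2\sum_{\{i,j\}\text{ an edge}}z_iz_j.$$

The Motzkin–Straus theorem [14] states that the maximum of $P_-$ on the standard simplex is $1-1/\omega$. This is therefore the supremum of $P_-/P_+$ on the open positive orthant. Since $\Theta$ is fixed and algebraic, we can find in polynomial time positive integers $\alpha,\beta=O(r^2)$ with

$$\Theta\Big(1-\frac1{r-1}\Big)<\frac\alpha\beta<\Theta\Big(1-\frac1r\Big).$$

Let $\pi_\pm(b)$ be the coefficient of $z^b$ in $P_\pm$. Take as sites all $(a,b)\in\mathbb Z^{3+n}$ with $a\in S_0$ and $b=e_i+e_j$, $i\le j$, and give them the multiplicities

$$\mu(a,b)=2^{\|b\|^2}\big[\alpha\mu_+(a)\pi_+(b)+\beta\mu_-(a)\pi_-(b)\big].$$

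The sample lists have polynomial length. The sites form a product set whose labels depend only on $a$, so the n-n surface is $N_0\times R^n$. With $z_i=4^{y_i}$, the potential is

$$F(x,y)=2^{-\|y\|^2}\big[\alpha F_+(x)P_+(z)+\beta F_-(x)P_-(z)\big].$$

It vanishes on the three walls, so (W) holds. Off the walls, its zeros are those of

$$\frac\alpha\beta-\frac{-F_-(x)}{F_+(x)}\cdot\frac{P_-(z)}{P_+(z)}.\tag{11}$$

If $\omega<r$, then (11) is always positive and identity holds. If $\omega\ge r$, then (11) is negative at some $(x,z)$. For the same $x$ it is positive when $z$ is close to $e_1$, so it has a zero off the walls. Identity therefore holds iff the graph has no clique of size $r$. ∎

## 5. CONCLUDING REMARKS

The weighting condition ensures that the pf surface contains the n-n surface. It also excludes additional zeros of the potential when there is no oblique triple of walls, or when every block containing one is a regular pencil of three or four walls. For a triangle it does not, and the answer can depend on the multiplicities.

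Theorems 1 and 2 apply whether or not samples repeat. The constructions in Theorems 3 and 4 use repetitions, and this paper does not decide whether (W) suffices at every bandwidth when all samples are distinct. It also leaves open whether (W) suffices whenever the walls have a common point.
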